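\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}

\begin{document}

\title{Why Do Arcs Compress the Ramp Optimally?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The circle and the ramp are useful tests for learned lossy compressors because their entropy-distortion functions are known. Bhadane, Wagner, and Ball\'e determined both by showing that the best quantization cells are arcs, using an induction on finite unions of intervals followed by an approximation. We give short, self-contained proofs that apply directly to arbitrary measurable cells. For the ramp, which is the harder case, the distortion of a cell is one quarter of the probability that two random chords cross. The sharp bound then follows because each of three i.i.d.\ points on a segment is equally likely to be the middle one.
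\end{abstract}

\section{Introduction}

To tell whether a trained compressor is optimal, one needs a source whose optimal performance is known. Wagner and Ball\'e~\cite{WB} analyzed one such source, the sawbridge, and found that neural compressors reach its entropy-distortion curve. Bhadane, Wagner, and Ball\'e~\cite{BWB} analyzed two more, the circle and the ramp, and found that neural compressors can fall short at high rates. High-rate gaps have since been reported for other structured sources~\cite{ZZSJ}.

The circle and the ramp are each determined by a uniformly distributed phase. Their entropy-distortion functions follow from one fact: among sets of phases of a given measure, an arc has the least distortion. For the ramp, the proof in~\cite{BWB} first computes the conditional mean of the process over a cell, and its norm when the cell is an interval. Given a finite union of intervals, it then uses an averaging argument to select one interval that can be slid against its neighbor without loss. An induction and an approximation by finite unions finish the proof.

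We replace these steps with one exact identity. Draw a chord whose endpoints are uniform on the cell, and another whose endpoints are uniform on the whole circle. The distortion of the cell is one quarter of the probability that they cross. Given that the second chord has at least one endpoint in the cell, this probability is $1/3$ by symmetry, whatever the shape of the cell. If the second chord has no endpoint in the cell and the cell is an arc, no crossing is possible. Hence arcs are optimal, and their distortion is known as well. So that both characterizations in~\cite{BWB} are covered, we first treat the circle, for which a classical argument suffices.

\section{Preliminaries}

Let $\TT=\mathbb{R}/\mathbb{Z}$ carry Lebesgue measure $\mu$, and let the \emph{phase} $V$ be uniform on $\TT$. An \emph{arc} is a connected subset of $\TT$, possibly all of it. Both sources have the form $X=x_V$, where $v\mapsto x_v$ is a continuous injection of $\TT$ into a Hilbert space $\mathcal{M}$. We use the definitions of~\cite{BWB}, with $0\log 0=0$.

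\begin{definition}
For a measurable $f:\mathcal{M}\to\mathbb{N}$, called an \emph{encoder}, $H(f)$ denotes the Shannon entropy of $f(X)$, and
\[
D(f)=\EE\big[\|X-\EE[X\mid f(X)]\|^2\big].
\]
\end{definition}

\begin{definition}
We call $E(D)=\inf\{H(f):D(f)\le D\}$ the \emph{entropy-distortion function}.
\end{definition}

A \emph{cell} is a measurable $S\subseteq\TT$ with $\mu(S)>0$. Its distortion is
\[
\Delta(S)=\EE\big[\|X-\EE[X\mid V\in S]\|^2 \,\big|\, V\in S\big].
\]
For each source we will find $\phi:[0,1]\to[0,\infty)$ such that every cell satisfies
\begin{equation}\label{eq:cell}
\Delta(S)\ge\phi(\mu(S)),\quad\text{with equality for arcs.}
\end{equation}
This implies that
\begin{equation}\label{eq:ED}
E(D)=\inf\Big\{-\sum_i p_i\log p_i:\ \sum_i p_i\phi(p_i)\le D\Big\},
\end{equation}
the infimum being over probability vectors $(p_i)_{i\ge1}$.

Indeed, given $f$, put $S_i=\{v:f(x_v)=i\}$ and $p_i=\mu(S_i)$. Then $H(f)=-\sum_i p_i\log p_i$ and
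\begin{equation}\label{eq:sum}
D(f)=\sum_{i:\,p_i>0}p_i\Delta(S_i)\ge\sum_i p_i\phi(p_i).
\end{equation}
Conversely, given $(p_i)$, divide $[0,1)$ into consecutive half-open intervals $S_i$ of lengths $p_i$. Set $f(x_v)=i$ for $v\in S_i$, and set $f=1$ on the rest of $\mathcal{M}$. This $f$ is measurable because $v\mapsto x_v$ is a homeomorphism onto a compact set, and it attains equality in~\eqref{eq:sum}. This proves~\eqref{eq:ED}. Taking $p_1=1$ shows that $E(D)=0$ whenever $D\ge\phi(1)$.

\section{The Circle}

The \emph{circle} is the source
\[
Z=(\cos 2\pi V,\ \sin 2\pi V)\in\mathbb{R}^2 .
\]
Write $E_{\mathrm c}$ for its entropy-distortion function, and let $\sinc x=(\sin x)/x$, with $\sinc 0=1$.

\subsection{The Optimal Tradeoff}

\begin{theorem}[{\cite[Theorem 3]{BWB}}]\label{thm:circle}
We have $E_{\mathrm c}(D)=0$ for $D\ge1$. For $0<D<1$,
\begin{align*}
E_{\mathrm c}(D)=\inf_{(\theta_i)}\ &-\sum_{i=1}^\infty\frac{\theta_i}{2\pi}\log\frac{\theta_i}{2\pi}\\
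\text{s.t. }\ &\sum_{i=1}^\infty\frac{\theta_i}{2\pi}\Big(1-\sinc^2\frac{\theta_i}{2}\Big)\le D,\\
&\sum_{i=1}^\infty\theta_i=2\pi,\quad\theta_i\ge0 .
\end{align*}
\end{theorem}

\begin{proof}
Let $S$ be a cell of measure $p$, and let $m=\EE[Z\mid V\in S]$. Since $\|Z\|=1$, we have $\Delta(S)=1-\|m\|^2$. Rotate $S$ so that $m=(\|m\|,0)$, and put $I=[-p/2,p/2]$. For $v\in[-1/2,1/2)$,
\begin{equation}\label{eq:bathtub}
\big(\mathbf{1}_I(v)-\mathbf{1}_S(v)\big)\big(\cos2\pi v-\cos\pi p\big)\ge0,
\end{equation}
since both factors are nonnegative on $I$ and nonpositive off $I$. Integrating and using $\mu(I)=\mu(S)$ gives
\[
p\|m\|=\int_S\cos2\pi v\,dv\le\int_I\cos2\pi v\,dv=p\sinc(\pi p).
\]
The centroid of $I$ itself is $(\sinc(\pi p),0)$, so arcs attain this bound. Thus~\eqref{eq:cell} holds with $\phi(p)=1-\sinc^2(\pi p)$. The theorem is~\eqref{eq:ED} with $\theta_i=2\pi p_i$.
\end{proof}

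\subsection{Cases of Equality}

The second factor in~\eqref{eq:bathtub} vanishes only at $v=\pm p/2$, so a cell attains the bound only if it is an arc up to a null set.

The argument works because every linear functional of $Z$ is a sinusoid in the phase, whose superlevel sets are arcs. Linear functionals of the ramp can have many peaks, so we take a different approach to it.

\section{The Ramp}

For $v\in\TT$, define $j_v\in L^2[0,1]$ by
\[
j_v(t)=\big[(t+v)\bmod 1\big]-\tfrac12 .
\]
The \emph{ramp} is the source $J=j_V$. Write $E_{\mathrm r}$ for its entropy-distortion function.

Given phases $u$ and $w$, let $\delta=(w-u)\bmod1$. The function $j_w-j_u$ equals $\delta$ where $(t+u)\bmod 1<1-\delta$, which is a set of measure $1-\delta$. It equals $\delta-1$ elsewhere. Hence
\begin{equation}\label{eq:dist}
\|j_w-j_u\|^2=\delta^2(1-\delta)+(1-\delta)^2\delta=\delta(1-\delta).
\end{equation}
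In particular, $v\mapsto j_v$ is continuous and injective on $\TT$.

\subsection{The Optimal Tradeoff}

\begin{theorem}[{\cite[Theorem 5]{BWB}}]\label{thm:ramp}
We have $E_{\mathrm r}(D)=0$ for $D\ge\frac1{12}$. For $0<D<\frac1{12}$,
\begin{align*}
E_{\mathrm r}(D)=\inf_{(p_i)}\ &-\sum_{i=1}^\infty p_i\log p_i\\
\text{s.t. }\ &\sum_{i=1}^\infty\frac{p_i^2(2-p_i)}{12}\le D,\\
&\sum_{i=1}^\infty p_i=1,\quad p_i\ge0 .
\end{align*}
\end{theorem}

\begin{proof}
Let $S$ be a cell of measure $p$. Take four independent points: $U$ and $W$ uniform on $S$, and $A$ and $B$ uniform on $\TT$. They are almost surely distinct. Let $C$ be the event that the chords $UW$ and $AB$ cross, meaning that $A$ and $B$ lie in different components of $\TT\setminus\{U,W\}$.

These components have lengths $\delta=(W-U)\bmod1$ and $1-\delta$, so $\PP(C\mid U,W)=2\delta(1-\delta)$. A variance is half the mean squared distance between two independent copies. Therefore, by~\eqref{eq:dist},
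\begin{equation}\label{eq:cross}
\Delta(S)=\tfrac12\,\EE\big[\|j_W-j_U\|^2\big]=\tfrac14\,\PP(C).
\end{equation}

Fix $B$ and cut the circle there, obtaining a segment. Then $C$ occurs exactly when $A$ is the middle one of $U$, $W$, $A$. Given $A\in S$, these three points are i.i.d., so each is the middle one with probability $1/3$. The same holds with $A$ and $B$ exchanged. That is,
\[
\PP(C,\,A\in S\mid B)=\PP(C,\,B\in S\mid A)=\frac p3 .
\]
Integrating the first over all $B$, and the second over $A\notin S$, gives
\begin{align}
\PP(C,\,A\in S)&=\frac p3,\label{eq:first}\\
\PP(C,\,A\notin S,\,B\in S)&=(1-p)\,\frac p3.\label{eq:second}
\end{align}
Substituting into~\eqref{eq:cross},
\begin{equation}\label{eq:identity}
\Delta(S)=\frac{p(2-p)}{12}+\frac14\,\PP(C,\,A\notin S,\,B\notin S).
\end{equation}

The last term is nonnegative. If $S$ is an arc, it is zero: the set $\TT\setminus S$ is then connected or empty and avoids $U$ and $W$, so it lies in one component of $\TT\setminus\{U,W\}$. Thus~\eqref{eq:cell} holds with $\phi(p)=p(2-p)/12$, and the theorem is~\eqref{eq:ED}.
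\end{proof}

\subsection{Cases of Equality}

Although Theorem~\ref{thm:ramp} does not require it, \eqref{eq:identity} also shows that only arcs attain the bound, up to null sets. This is trivial for $p=1$, so suppose that $p<1$ and that the last term of~\eqref{eq:identity} vanishes. By Fubini's theorem, there is a $b\notin S$ with $\PP(C,\,A\notin S\mid B=b)=0$. Cut the circle at $b$, identify what remains with $(0,1)$, and let $F$ be the distribution function of $U$. The condition becomes
\[
\int_{(0,1)\setminus S}2F(a)\big(1-F(a)\big)\,da=0 .
\]
So the interval $I=\{a:0<F(a)<1\}$ satisfies $\mu(I\setminus S)=0$. Since $F$ is continuous, $U\in I$ almost surely, and $\mu(S\setminus I)=0$ as well.

For either source, then, if some cell of an encoder is not an arc up to a null set, another encoder has the same entropy and strictly smaller distortion.

\section{Discussion}

Theorems~\ref{thm:circle} and~\ref{thm:ramp} are due to Bhadane, Wagner, and Ball\'e~\cite{BWB}. Our contribution is the proof of Theorem~\ref{thm:ramp} through~\eqref{eq:identity}, an identity we have not seen elsewhere. The proof computes no reconstruction, modifies no cell, and takes no limit. It yields the converse and achievability together.

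The closest earlier argument is that of Wagner and Ball\'e for the sawbridge~\cite[Theorem 2]{WB}. They write the distortion of a cell as $\int_0^1F(1-F)$, where $F$ is the conditional distribution function of the jump time, and discard the part of the integral outside the cell. They evaluate the rest by a change of variable on finite unions of intervals and pass to the limit. The idea of discarding a nonnegative contribution from outside the cell is theirs. Their estimate corresponds to~\eqref{eq:first}, which alone gives only $\Delta(S)\ge p/12$ for the ramp. Writing the distortion as a crossing probability reveals that $A$ and the cut point $B$ are interchangeable, and this supplies the missing term~\eqref{eq:second}.

The symmetry we use is the one behind the classical fact that two chords with four i.i.d.\ nonatomic endpoints cross with probability $1/3$; see, e.g.,~\cite[Proposition 2.5]{BR}. We need it when only three of the endpoints are identically distributed. The proof of Theorem~\ref{thm:circle} is the standard argument for the bathtub principle~\cite[Theorem 1.14]{LL}, and we claim no novelty for it. Zou, Hussein, and Chen~\cite[Lemma 14]{ZHC} give a direct proof of its fixed-rate counterpart.

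Finally, $\delta(1-\delta)$ increases with distance along the circle. Once the first equality in~\eqref{eq:cross} is noted, the optimality of arcs can therefore also be deduced from the rearrangement inequalities of Baernstein and Taylor~\cite{BT} or Friedberg and Luttinger~\cite{FL}. That route covers more general sources, but it moves the work into a deeper theorem. The proofs above rely on none of the results cited in this section.

\end{document}
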